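# The Price of Robustness in Multi-View Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view stochastic block model, $n$ vertices belong to $k$ hidden communities, and each of $t$ sparse graphs reflects a random split of the communities into two sides. We ask how many views an efficient algorithm needs when each view is too weak to be clustered and a small fraction of the edges is adversarial. For $k=n^\gamma$ we find a staircase: up to logarithmic factors the answer is $k^j$, where $j=\lceil 1/(1-\gamma)\rceil$. First, we give a polynomial time algorithm that uses this many views, tolerates a constant fraction of corruptions, and works arbitrarily far below the Kesten–Stigum threshold. Then, for an explicit range of weak views, we prove a matching lower bound against low-degree polynomials, with an adversary that changes a vanishing fraction of the edges. Without corruptions $O(n\log n)$ views suffice in polynomial time, and with unlimited time $O(\log k)$ corrupted views suffice. Asking for efficiency and robustness together thus costs an arbitrarily large power of $n$.

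## 1 Introduction

Network data often consist of several graphs on the same vertices, each carrying only part of the information about a hidden clustering. Cohen-Addad, d'Orsi, Lattanzi and Nasser (2024) studied a model of this situation in which every graph, or *view*, is a two-community block model. They proved that *late fusion*, which clusters the views one by one, needs only $O(\log k)$ views when each is above the Kesten–Stigum threshold. They also gave evidence that *early fusion*, which clusters the union of the views, needs about $k^2$. They left open how the number of views trades off against their strength, in particular below the threshold.

Below the threshold no single view can be clustered (Mossel et al., 2015), so an algorithm must pool faint signals from many views. One would like it to survive small errors in the model. For a single graph with a bounded number of communities, this costs essentially nothing. Efficient algorithms reach the Kesten–Stigum threshold under edge and node corruptions (Ding et al., 2021; 2023; Mohanty et al., 2024), and for two communities they attain the optimal accuracy (Hopkins et al., 2026). Even unlimited monotone changes move the two-community threshold by only a constant factor (Moitra et al., 2016). Thresholds for other multi-layer models have been studied without corruptions (Lei et al., 2023; Gong et al., 2026; Li, 2026; Yang et al., 2026).

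We show that with many weak views robustness is expensive, and we determine its price. Robustness is known to open computational gaps in other problems, such as the quadratic gap in sparse mean estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2019). Here the gap is an unbounded polynomial, and its exponent jumps at infinitely many values of $\log k/\log n$.

**Model.** We add an adversary to the model of Cohen-Addad et al.

**Model 1.1 (Corrupted multi-view stochastic block model).** Fix constants $d>0$, $\varepsilon\in(0,2]$ and $\gamma\in(0,1)$. Let $k=\lfloor n^\gamma\rfloor$ and $\theta=\varepsilon/2$.

1. Draw $z\in[k]^n$ and maps $f_1,\dots,f_t:[k]\to\{\pm1\}$, independently and uniformly. Put $x_{\ell u}=f_\ell(z_u)$.
2. Place each edge $uv$ in $G_\ell$ independently with probability $\frac dn(1+\theta x_{\ell u}x_{\ell v})$.
3. An adversary who sees everything adds or deletes at most $\mu nt$ edges in total. The result $\tilde G_1,\dots,\tilde G_t$ is a *$\mu$-corruption*.

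The *agreement* $R(\hat z,z)$ is the largest fraction of vertices on which $\hat z$ equals $z$ after a permutation of the labels. Since $k\to\infty$, *weak recovery* means agreement $\Omega(1)$ with high probability. The Kesten–Stigum threshold of one view is $d\varepsilon^2/4=1$.

Throughout, $j=\lceil 1/(1-\gamma)\rceil\ge2$. We use this integer only through
$$(n/k)^{j}\ge n\qquad\text{and}\qquad (n/k)^{j-1}\le n^{1-\Omega(1)}.\tag{1}$$

### 1.1 Results

**Robust recovery.** The algorithm has no requirement on the strength of the views.

**Theorem 1.2 (Robust recovery from weak views).** For all $d,\varepsilon,\gamma$ and $\eta>0$ there are a constant $\mu>0$ and a polynomial time algorithm with the following guarantee. Given any $\mu$-corruption of
$$t\ge k^{j}(\log n)^{2j+2}$$
views, it returns $\hat z$ with $R(\hat z,z)\ge1-\eta$ with high probability.

**Lower bound.** The exponent $j$ is optimal in the low-degree framework (Hopkins and Steurer, 2017; Kunisky et al., 2019).

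**Theorem 1.3 (Lower bound for robust recovery).** Let $d\varepsilon\le2$. There are laws $P_t$ and $Q_t$ on $t$-tuples of graphs, obtained by changing $o(nt)$ edges (with high probability) in the views of Model 1.1 and in $t$ independent copies of $G(n,d/n)$ respectively, such that the following hold.

(a) For a universal constant $C$, if $t\le k^j/(D\log n)^{Cj}$, then every polynomial $F$ of degree at most $D$ in the edge indicators satisfies
$$|\mathbb E_{P_t}F-\mathbb E_{Q_t}F|\le o(1)\sqrt{\operatorname{Var}_{Q_t}F}.$$

(b) If for some constant $\mu>0$ a polynomial time algorithm achieves weak recovery from every $\mu$-corruption of $t$ views, then a polynomial time test distinguishes $P_{t+1}$ from $Q_{t+1}$ with error $o(1)$.

For $t\le k^{j-\delta}$, part (a) rules out degree $n^{\Omega(1)}$. The theorem is unconditional. Reading it as hardness for all efficient algorithms relies on the low-degree heuristic, which is standard for planted problems but is not valid in complete generality (Buhai et al., 2025). The hypothesis says $d\varepsilon^2/4\le\varepsilon/2$. This is the whole subcritical range when $\varepsilon=2$, and only part of it otherwise.

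**The price of robustness.** Dropping either efficiency or robustness removes the staircase.

**Proposition 1.4.** For all $d,\varepsilon,\gamma$ and $\eta>0$, the following hold with high probability.

(a) For some constant $\mu>0$, exhaustive search achieves agreement $1-\eta$ from any $\mu$-corruption of $O(\log k)$ views.

(b) Without corruptions, $O(n\log n)$ views suffice for exact recovery in polynomial time.

The robust threshold is $k^2$ for $\gamma\le\frac12$, then $k^3$ for $\frac12<\gamma\le\frac23$, then $k^4$ for $\frac23<\gamma\le\frac34$, and so on. At $k=n^{0.9}$, a robust algorithm can succeed with $O(\log n)$ views and an efficient one with $O(n\log n)$, while the threshold for being both is about $n^9$.

## Organization

Section 2 explains the ideas. Section 3 analyzes the statistic behind the algorithm, and Section 4 proves Theorem 1.2. Section 5 lists open questions. Appendix A proves Theorem 1.3 and Appendix B proves Proposition 1.4.

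## Notation

Asymptotics are as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. Hidden constants may depend on $d,\varepsilon,\gamma,\eta$, except that the constant in $M^{O(M)}$ is universal. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Graphs are identified with their edge sets.

## 2 Techniques

**The signal in a weak view.** Contract each community to a point. A view becomes a graph on $k$ nodes with degree of order $n/k$ and a planted bisection. The bisection makes each cycle of length $i$ more likely by a factor $1+\theta^i$, and the number of such cycles is of order $(n/k)^i$. Early fusion uses $i=1$.

By (1), the cycles shorter than $j$ touch only $o(n)$ edges, so the adversary controls their number. Cycles of length $j$ are spread over a constant fraction of the edges, and their excess survives.

**Counting cycles robustly.** The number of $j$-cycles is a polynomial of degree $j$ in the unknown same-community matrix. We maximize it over a sum-of-squares relaxation, after capping the contribution of each edge. The cap is the linear programming device that Kasiviswanathan et al. (2013) used for private subgraph counts. We bound the Rademacher complexity of the relaxation by about $\sqrt{k^j/t}$, using the Cauchy–Schwarz argument for tensors as in Barak and Moitra (2016).

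**Hiding the shorter cycles.** As in the Fortuin–Kasteleyn representation, a view is pure noise together with a random graph of degree $d\theta$ inside each side. When $d\theta\le1$, almost all components of the latter are small. The view can then be generated from a partition of the vertices into small one-sided buckets.

The adversary starts from a completely random partition and freezes its few short cycles. It redraws the rest to be one-sided, without creating new short cycles. This makes the assignment to buckets exactly $(2j-1)$-wise uniform. The local lemma bounds all higher marginals, and symmetry turns that crude bound into the exponent $j$.

**Remark 2.1 (Connection with earlier lower bounds).** The plan of matching moments with corruptions comes from Diakonikolas et al. (2017). The plan of planting a cut quietly appears in Bandeira et al. (2021). The held-out test behind Theorem 1.3(b) is similar to that of Ding et al. (2025).

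## 3 Robust ring counts

Let $U_1,V_1,\dots,U_j,V_j$ be disjoint sets of $n_0=\Theta(n)$ vertices each. By Chernoff's bound, with high probability every community has $(1\pm n^{-\Omega(1)})n_0/k$ vertices in each set. We condition on such a $z$. The views are then independent and identically distributed.

A *ring* is a tuple $r=(u_1,v_1,\dots,u_j,v_j)$ with $u_s\in U_s$ and $v_s\in V_s$. Its *links* are the pairs $(u_s,v_s)$, and its *edges* are the pairs $v_su_{s+1}$, with indices modulo $j$. We write $r\subseteq G$ if all its edges are in $G$. A ring is *true* if each link lies within one community.

**Definition 3.1 (The relaxation).** Put $\zeta=2k/n_0^2$. Let $\mathcal K$ be the set of probability distributions $\Pi$ on rings such that:

1. Given the other links, each end of a link takes any one value with probability at most $2/n_0$.
2. The link $(u_1,v_1)$ takes any one value with probability at most $(1+1/\log n)k/n_0^2$.
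3. $\Pi(r)=\tilde{\mathbb E}\prod_sZ_s(u_s,v_s)$ for a degree $2j$ pseudo-expectation over matrices $Z_s\in\mathbb R^{U_s\times V_s}$ with $\|Z_s\|_F^2\le\zeta$.

In item 3, $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $2j$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[p^2(\zeta-\|Z_s\|_F^2)]\ge0$ whenever these are defined. Items 1 and 2 are linear inequalities in $\Pi$.

The uniform distribution $\Pi^*$ on true rings belongs to $\mathcal K$: take $Z_s$ to be the uniform distribution on same-community pairs in $U_s\times V_s$.

**Definition 3.2 (Ring counts).** Let
$$\operatorname{val}(\Pi,G)=(n/d)^j\sum_{r\subseteq G}\Pi(r).$$
For $L>0$, let $\operatorname{val}_L(\Pi,G)$ be the maximum of $\sum_{r\subseteq G}w(r)$ subject to
$$0\le w(r)\le(n/d)^j\,\Pi(r),\qquad \sum_{r\subseteq G:\ e\text{ is an edge of }r}w(r)\le L/n\quad\text{for all }e\in G.$$

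Clearly $\operatorname{val}_L\le\operatorname{val}$. Adding or deleting one edge changes $\operatorname{val}_L$ by at most $L/n$.

**Lemma 3.3 (Expected count).** For a view $G$, we have $\mathbb E\operatorname{val}(\Pi^*,G)\ge1+\theta^j$. For every $\Pi\in\mathcal K$,
$$\mathbb E\operatorname{val}(\Pi,G)\le1+\theta^j\,\Pi(z_{u_1}=z_{v_1})+O(1/k).$$

*Proof.* For $S\subseteq[j]$, let $\mathcal E_S$ be the set of rings in which every label occurs an even number of times among the ends of the edges indexed by $S$. Expanding the product of the edge probabilities and averaging over $f$ gives
$$\mathbb E\operatorname{val}(\Pi,G)=\sum_{S\subseteq[j]}\theta^{|S|}\,\Pi(\mathcal E_S).$$
True rings lie in $\mathcal E_\emptyset$ and in $\mathcal E_{[j]}$, which proves the first claim.

By item 1 of Definition 3.1, the $\Pi$-probability that two vertices from different links share a label is $O(1/k)$. Consider a ring for which this does not happen. If $\emptyset\ne S\ne[j]$, some link has exactly one end on the edges indexed by $S$, so $\mathcal E_S$ fails. Moreover, $\mathcal E_{[j]}$ forces $z_{u_1}=z_{v_1}$. ∎

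**Lemma 3.4 (Capping loses little).** $\mathbb E\operatorname{val}_L(\Pi^*,G)\ge1+\theta^j-O(1/L)$.

*Proof.* Write $B=n/k$. Give each true ring in $G$ its full weight, which is $\Theta(B^{-j})$, and let $w_e$ be the total weight through the edge $e$. Discarding the rings through edges with $w_e>L/n$ gives a feasible solution and loses at most $\frac nL\sum_ew_e^2$. It therefore suffices to show that the expected number of ordered pairs of true rings in $G$ with a common edge is $O(B^{2j}/n)$.

Given $f$, edges are independent and have probability at most $2d/n$. The first ring contributes a factor $O(k^jB^{2j}n^{-j})=O(B^j)$. If the second ring equals the first, it contributes $1$, which is at most $B^j/n$ by (1).

Otherwise the new edges of the second ring form one or more runs of consecutive edges, of total length at most $j-1$. The communities at both ends of a run are determined by the common edges. A run of length $i$ thus contributes $O(k^{i-1}B^{2i}n^{-i})=O(B^i/k)$. The product over the runs is $O(B^{j-1}/k)=O(B^j/n)$. ∎

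**Lemma 3.5 (Uniform convergence).**
$$\mathbb E\sup_{\Pi\in\mathcal K}\Big|\frac1t\sum_{\ell}\operatorname{val}(\Pi,G_\ell)-\mathbb E\operatorname{val}(\Pi,G_1)\Big|=O\Big(\sqrt{k^j(\log n)^{2j+1}/t}\Big).$$

*Proof.* Let $\xi_1,\dots,\xi_t$ be independent uniform signs. By symmetrization, the left side is at most $\frac2t\,\mathbb E\sup_\Pi|\sum_\ell\xi_\ell\operatorname{val}(\Pi,G_\ell)|$.

Let $A_{\ell s}$ be the $V_s\times U_{s+1}$ block of the adjacency matrix of $G_\ell$. Its norm is at most the maximum degree $\Delta_\ell$ of $G_\ell$. Put $C_\ell=A_{\ell1}Z_2A_{\ell2}\cdots Z_jA_{\ell j}$, so that
$$\operatorname{val}(\Pi,G_\ell)=(n/d)^j\,\tilde{\mathbb E}\operatorname{tr}(Z_1C_\ell).$$
The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives
$$\Big(\sum_\ell\xi_\ell\,\tilde{\mathbb E}\operatorname{tr}(Z_1C_\ell)\Big)^2\le\zeta\sum_{\ell,\ell'}\xi_\ell\xi_{\ell'}\,\tilde{\mathbb E}\operatorname{tr}(C_\ell C_{\ell'}^{\mathsf T}).\tag{2}$$

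In the last trace, the variable matrices $Z_2,\dots,Z_j,Z_j^{\mathsf T},\dots,Z_2^{\mathsf T}$ alternate cyclically with $2j-2$ fixed matrices. The product of the norms of the fixed matrices is at most $\Delta_\ell^j\Delta_{\ell'}^j$. Each $Z_s$ occurs once in an odd position of this list and once in an even position. Each fixed matrix joins an index from an odd position to an index from an even position.

Hence, if $\omega$ is the vector of entries of $Z_2\otimes\dots\otimes Z_j$, then
$$\operatorname{tr}(C_\ell C_{\ell'}^{\mathsf T})=\omega^{\mathsf T}M_{\ell\ell'}\,\omega,\qquad\|M_{\ell\ell'}\|\le\Delta_\ell^j\Delta_{\ell'}^j.$$
Here $M_{\ell\ell'}$ is a Kronecker product of the fixed matrices or their transposes, with rows and columns permuted. Since $\tilde{\mathbb E}\|\omega\|^2\le\zeta^{j-1}$, the right side of (2) is at most $\zeta^j\|\sum_{\ell,\ell'}\xi_\ell\xi_{\ell'}M_{\ell\ell'}\|$. This bound does not depend on $\Pi$.

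The terms with $\ell=\ell'$ contribute at most $\sum_\ell\Delta_\ell^{2j}$ to the norm. In the remaining sum, decoupling replaces $\xi_{\ell'}$ by an independent copy, at the cost of a constant factor in the expected norm (de la Peña and Giné, 1999). For $p\times p$ matrices, the matrix Khintchine inequality gives $\mathbb E\|\sum_\ell\xi_\ell N_\ell\|^2\le O(\log 2p)\sum_\ell\|N_\ell\|^2$ (Tropp, 2015). Applying it twice,
$$\mathbb E_\xi\Big\|\sum_{\ell,\ell'}\xi_\ell\xi_{\ell'}M_{\ell\ell'}\Big\|\le O(\log n)\sum_\ell\Delta_\ell^{2j}.$$
Finally, $\mathbb E\Delta_\ell^{2j}=O((\log n)^{2j})$ and $(n/d)^j\zeta^{j/2}=O(k^{j/2})$. Jensen's inequality finishes the proof. ∎

## 4 The algorithm

Let $g=\max\{2j,\lceil4/\eta\rceil\}$, $n_0=\lfloor n/g\rfloor$ and $L=\mu^{-1/2}$.

**Algorithm 1 (Robust multi-view community detection).**

1. Fix $g$ disjoint groups of $n_0$ vertices, and call the first one $U$.
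2. For each other group $V$:
   - Set $U_1=U$ and $V_1=V$. Take any $2j-2$ further groups as $U_2,V_2,\dots,U_j,V_j$.
   - Find $\hat\Pi\in\mathcal K$ maximizing $\sum_\ell\operatorname{val}_L(\Pi,\tilde G_\ell)$.
   - For $v\in V$, let $S_v=\{u\in U:\hat\Pi(u_1=u,\,v_1=v)\ge k/(2n_0^2)\}$.
3. Cluster the sets $S_v$ by a constant-factor approximation to $k$-median in the metric $|S\triangle S'|$ (Arya et al., 2004).
4. Label each $v$ by its cluster, and label the remaining vertices arbitrarily.

**Remark 4.1 (Running time).** The maximization in step 2, taken jointly over $\Pi$ and the weights $w$, is a bounded semidefinite program of size $t\,n^{O(j)}$. We ignore the exponentially small error in solving it.

We need one elementary fact for the rounding.

**Fact 4.2.** Suppose every community has $(1\pm o(1))n/k$ vertices. Let $\hat z\in[k]^n$, and suppose that on some set of $(1-\beta)n$ vertices, $\hat z_u=\hat z_v$ implies $z_u=z_v$. Then $R(\hat z,z)\ge1-2\beta-o(1)$.

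*Proof.* The set meets $k'\ge(1-\beta-o(1))k$ communities, and within it different communities use disjoint sets of $\hat z$-labels. There are only $k$ labels, so at most $k-k'$ communities use more than one. Discarding these loses at most $(\beta+o(1))n$ vertices. On the rest, $\hat z$ and $z$ agree up to a permutation. ∎

*Proof of Theorem 1.2.* Fix one iteration of step 2. The variables $\operatorname{val}_L(\Pi^*,G_\ell)$ are independent and lie in $[0,L|G_\ell|/n]$. By Chebyshev's inequality, their average is within $o(1)$ of its mean with high probability. By Markov's inequality and the choice of $t$, the supremum in Lemma 3.5 is $o(1)$ with high probability.

On these events, Lemmas 3.3 and 3.4 give, for every $\mu$-corruption,
$$\begin{aligned}1+\theta^j\,\hat\Pi(z_{u_1}=z_{v_1})+o(1)&\ge\tfrac1t\textstyle\sum_\ell\operatorname{val}_L(\hat\Pi,G_\ell)\\&\ge\tfrac1t\textstyle\sum_\ell\operatorname{val}_L(\hat\Pi,\tilde G_\ell)-L\mu\\&\ge\tfrac1t\textstyle\sum_\ell\operatorname{val}_L(\Pi^*,G_\ell)-2L\mu\\&\ge1+\theta^j-O(\sqrt\mu).\end{aligned}$$

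So the first link of $\hat\Pi$ puts mass $1-O(\sqrt\mu)$ on the $(1+o(1))n_0^2/k$ same-community pairs. No pair has mass above $(1+o(1))k/n_0^2$. Hence the thresholding in step 2 errs on $O(\sqrt\mu)\,n_0^2/k$ pairs. Writing $U^a$ for the part of community $a$ in $U$, and summing over the iterations,
$$\sum_v|S_v\triangle U^{z_v}|=O(\sqrt\mu)\,n\,n_0/k.$$

The optimal $k$-median cost is therefore of at most this order. By the triangle inequality, so is $\sum_v|c_v\triangle U^{z_v}|$, where $c_v$ is the center assigned to $v$. Thus all but $(1/g+O(\sqrt\mu))n$ vertices have a center with $|c_v\triangle U^{z_v}|\le n_0/(2k)$.

Distinct sets $U^a$ are at distance $(2\pm o(1))n_0/k$, so two such vertices with the same center are in the same community. Fact 4.2 gives agreement at least $1-2/g-O(\sqrt\mu)$. This is at least $1-\eta$ when $\mu$ is small enough. ∎

## 5 Conclusions and future directions

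For weak views, the length of the shortest cycle that the adversary cannot hide determines how many views are needed. Two questions remain.

**Up to the Kesten–Stigum threshold.** We expect Theorem 1.3 to hold whenever $d\varepsilon^2/4<1$, but we do not prove this. For $d\varepsilon>2$ the informative edges form giant components, and a view can no longer be generated from small buckets in the way we use.

**Reductions.** It would be valuable to derive the staircase from a standard average-case assumption, in place of the low-degree heuristic.

## A Low-degree lower bound for robust algorithms

Assume $d\theta\le1$. Call two random graphs *close* if they can be coupled so that they differ in $o(n)$ edges in expectation. This relation is transitive.

### A.1 Generating a view from buckets

Let $b=\lceil\log n\rceil$ and $k_0=2\lfloor k/2\rfloor$. Let $B$ be the largest multiple of $b$ below $(1-1/\log n)n/k$, and put $N=k_0B=(1-o(1))n$.

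With high probability every community has at least $B$ vertices. On this event, choose $B$ vertices uniformly from each of the first $k_0$ communities, and let $W$ be their union. Given $W$, the labeling $z|_W$ is uniform among the *balanced* labelings, which use each of the $k_0$ labels exactly $B$ times.

Take $N$ *slots*, divided into *buckets* of size $b$. For a bijection $\pi$ from $W$ to the slots, let $\operatorname{View}(\pi)$ be the union of two independent graphs:

- a copy of $G(b,d\theta/b)$ on each bucket, drawn independently and pulled back to $W$ by $\pi$;
- a copy of $G(n,d(1-\theta)/n)$.

**Lemma A.1.**

(a) If $\pi$ is uniform, then $\operatorname{View}(\pi)$ is close to $G(n,d/n)$.

(b) Give the sign $+$ to half of the buckets and to a uniformly random half of the $k_0$ communities, and the sign $-$ to the rest. If $\pi$ is a uniform sign-preserving bijection, then $\operatorname{View}(\pi)$ is close to a view of Model 1.1 given $z$.

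*Proof.* Split a set of $n'=\Theta(n)$ vertices uniformly into buckets and put a copy of $G(b,d\theta/b)$ on each. We claim the result is close to $G(n',c/n')$ whenever $c\to d\theta$.

Both graphs converge locally in probability to the Poisson($d\theta$) branching process, which is almost surely finite. So for each finite tree, their numbers of components isomorphic to that tree differ by $o(n)$ in expectation. Degrees have bounded second moments, so a long enough finite list of trees accounts for all but an arbitrarily small fraction of the edges. Matching isomorphic components, we can relabel one graph so that the two differ in $o(n)$ edges in expectation. Both laws are invariant under relabeling, so applying one uniform permutation to both graphs gives the required coupling.

Applying the claim to $W$ proves (a). For (b), apply it to each sign class with edge probability $2d\theta/n$. Together with the background graph, the edge probabilities on $W$ become $\frac dn(1\pm\theta)+O(n^{-2})$, according to whether the signs agree. A uniform $f$ can be coupled with the balanced signs so that they differ on $O(\sqrt k)$ communities in expectation. Those communities and the complement of $W$ hold $o(n)$ vertices in expectation, and so affect $o(n)$ edges. ∎

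### A.2 A bijection with no short signal

For an $m$-tuple $I$ of distinct vertices of $W$, let $\sigma_z(I)$ be the partition of $[m]$ by community. For an $m$-tuple $J$ of distinct slots, let $\rho(J)$ be the partition of $[m]$ by bucket.

**Lemma A.2.** For each balanced labeling there is a distribution $\nu_z$ on bijections with the following properties.

(i) For $\pi\sim\nu_z$, the graph $\operatorname{View}(\pi)$ is close to a view of Model 1.1 given $z$.

(ii) For $m\le N/12$, we have $\nu_z(\pi(I)=J)=N^{-m}\phi(\sigma_z(I),\rho(J))$, where $0\le\phi\le10^m$ and $\phi$ does not depend on $z$.

(iii) For $m<2j$, the tuple $\pi(I)$ is uniform among $m$-tuples of distinct slots.

The *type* of $I$ under $\pi$ is the pair $(\sigma_z(I),\rho(\pi(I)))$. A *tangle* is a nonempty tuple of length less than $2j$ such that neither partition in its type has a singleton.

It helps to regard $\pi$ as a bipartite multigraph whose *nodes* are the communities and the buckets. Vertices and slots are its half-edges, and $\pi$ pairs them. Communities have degree $B$ and buckets have degree $b$. A tangle is then a subgraph with fewer than $2j$ edges and no leaf.

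**Fact A.3.** The numbers of tangles of each type determine the numbers of tuples of each type of length less than $2j$.

*Proof.* Induct on the length $m$, and then on the total number of blocks. Suppose that position $m$ is a singleton of $\sigma$ in the type $(\sigma,\rho)$. The other cases are symmetric.

Take any tuple of length $m-1$ with the restricted type. All buckets have size $b$, so the number of ways to append a vertex and obtain the bucket partition $\rho$ depends only on $\rho$. Each resulting tuple has type $(\sigma,\rho)$, or type $(\sigma',\rho)$ where $\sigma'$ merges position $m$ into another block. Every tuple of these types arises exactly once. Subtracting the counts for the $\sigma'$, which are known by induction, gives the count for $(\sigma,\rho)$. ∎

We also use the local lemma for permutations, with its standard bound on the conditional distribution (Lu and Székely, 2007; Haeupler et al., 2011; Harris and Srinivasan, 2017).

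**Fact A.4.** Let $\pi$ consist of independent uniform bijections between disjoint pairs of sets. An event is *atomic* if it says that $\pi$ contains given pairs. Write $E\sim E'$ if two atomic events mention a common element. Suppose each event $E$ in a family of atomic events has a number $y_E\in[0,1)$ such that
$$\mathbb P(E)\le y_E\prod_{E'\sim E}(1-y_{E'}).$$
Then no event of the family occurs with probability at least $\prod_E(1-y_E)$. Conditioning on this multiplies the probability of any atomic event $A$ by at most $\prod_{E\sim A}(1-y_E)^{-1}$. All products range over the family.

*Proof of Lemma A.2.* Fix signs that are $+$ on half of the communities and on half of the buckets.

**Freezing the tangles.** Draw a uniform bijection $\pi_0$. Consider a tangle type of length $m$ with $p$ community blocks and $q$ bucket blocks, so that $p,q\le m/2$. The expected number of such tangles is at most
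$$O\big(k_0^pB^m(b/N)^{m-q}\big)=O(b^mB^q).$$
By Markov's inequality, with high probability $\pi_0$ has at most $b^{m+1}B^{\lfloor m/2\rfloor}$ tangles of each length $m<2j$. If this fails, set $\pi=\pi_0$.

Otherwise let $K$ be the set of vertices that lie in tangles. By (1), $|K|=o(N)$. *Freeze* the pairs $(v,\pi_0(v))$ for $v\in K$, and call the other vertices and slots *free*. Change the signs of at most $|K|$ free vertices so that each sign has equally many free vertices and free slots.

The *base law* keeps the frozen pairs and matches the rest by a uniform sign-preserving bijection. Each sign has at least $N/3$ free slots. So any $m\le N/12$ given free pairs all occur with probability at most $(4/N)^m$.

**Forbidding new tangles.** Any tangle with a free edge contains one of two configurations:

- a cycle of length $2i\le2j-2$ with a free edge;
- two disjoint frozen cycles joined by a path with a free edge, with fewer than $2j$ edges in all.

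Indeed, if the first does not occur, then the free edge is a bridge of the tangle. Since there are no leaves, each side of the bridge contains a cycle, and these cycles are frozen. Each possible configuration defines an atomic *bad event*.

Fix a free half-edge $h$. We bound the total probability of the bad events that mention $h$, by giving each free edge the weight $4/N$. When we extend a path from a node, the total weight of the choices for the next edge is at most four times the degree of that node.

For a cycle, start at the node of $h$, explore away from $h$, and finally pair a half-edge of the last node with $h$. The total weight is $O((bB)^i/N)$.

For the second configuration, consider the cycle on the far side of the edge containing $h$, and let $2i$ be its length. There are $O(b^{2i+1}B^i)$ choices for the node where the path meets it. Explore the path from that node and from the node of $h$, and join the two pieces with weight $4/N$. The path has at most $2j-3-2i$ edges, so at most $j-1-i$ of its nodes are communities. The bad event depends only on the path. The total weight is thus $O(b^{4j}B^{j-1}/N)$.

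By (1), the total for each $h$ is at most some $\kappa=o(1)$. Each bad event mentions fewer than $4j$ half-edges, so Fact A.4 applies with $y_E=2\mathbb P(E)$. Let $\pi$ follow the base law conditioned on no bad event. The conditioning event has probability at least $e^{-4\kappa N}$. It multiplies the probability of $m$ given free pairs by at most $e^{8\kappa m}\le2^m$.

To bound $\mathbb P(\pi(I)=J)$, sum over which of the $m$ pairs are inherited from $\pi_0$. Any $m'\le N/2$ given pairs lie in $\pi_0$ with probability at most $(2/N)^{m'}$. Hence
$$\mathbb P(\pi(I)=J)\le(2/N+8/N)^m.\tag{3}$$

**Symmetrizing.** Let $\alpha$ be a uniform permutation of the slots that maps buckets to buckets. Let $\alpha'$ be a uniform permutation of $W$ that maps communities to communities. Define $\nu_z$ as the law of $\alpha\circ\pi\circ\alpha'$, with all three independent. We do this for one balanced labeling and transport the result to the others by relabeling the vertices.

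By symmetry, $\nu_z(\pi(I)=J)$ depends only on $(\sigma,\rho)=(\sigma_z(I),\rho(J))$. It equals the expected number of tuples of type $(\sigma,\rho)$, divided by the number of pairs $(I,J)$ with these partitions. With (3), this gives (ii); we set $\phi=0$ on partitions that cannot occur.

The bijections $\pi$ and $\pi_0$ have exactly the same tangles, with the same types. By Fact A.3, they have the same type counts for $m<2j$. Since $\pi_0$ is uniform, (iii) follows.

**Closeness.** Fix a $\pi_0$ that satisfies the tangle bounds. Under the base law, a function that is $1$-Lipschitz in Hamming distance deviates from its mean by $s$ with probability at most $2e^{-\Omega(s^2/N)}$ (Maurey, 1979). Conditioning on an event of probability $e^{-o(N)}$ therefore moves its mean by $o(N)$. By Kantorovich duality, $\pi$ can be coupled with the base law at expected Hamming distance $o(N)$.

Now let $\pi^*$ be a uniform bijection that preserves the original signs. Keep those of its pairs whose slot is free and whose vertex is free and kept its sign. Add the frozen pairs, and match the rest uniformly according to the new signs. At most $3|K|$ pairs change. The resulting law is invariant under permutations of the free slots of each sign, so it is the base law.

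Thus $\pi$ and $\pi^*$ can be coupled at expected distance $o(N)$. Apply the same $\alpha,\alpha'$ to both, and use the same graph on the slots and the same background graph. The two views then differ in $o(n)$ edges in expectation. Lemma A.1(b) gives (i). ∎

### A.3 Bounding the low-degree advantage

Fix $W$. Under $P$, draw a uniform balanced labeling $z$ and then independent $\pi_1,\dots,\pi_t\sim\nu_z$. Under $Q$, draw the $\pi_\ell$ independently and uniformly.

**Lemma A.5.** Let $t\le k^j/(D\log n)^{Cj}$ for a large universal constant $C$. Let $F$ be a sum of functions that each depend on at most $2D$ of the values $\pi_\ell(v)$. Then $|\mathbb E_PF-\mathbb E_QF|\le o(1)\sqrt{\operatorname{Var}_QF}$.

*Proof.* The hypothesis implies $2D\le N/12$. For $\mathbf m=(m_1,\dots,m_t)$, put $M=\sum_\ell m_\ell$ and define the matrix
$$P_{\mathbf m}(I,J)=P\big(\pi_\ell(I_\ell)=J_\ell\text{ for all }\ell\big).$$
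Here each $I_\ell$ is an $m_\ell$-tuple of distinct vertices and each $J_\ell$ is an $m_\ell$-tuple of distinct slots. Call a matrix *negligible* if it is a sum of matrices that each ignore some coordinate of $I$ or of $J$. Let $\|\cdot\|_*$ denote the Frobenius distance to the negligible matrices.

**Fourier expansion.** We claim
$$|\mathbb E_PF-\mathbb E_QF|^2\le\operatorname{Var}_Q(F)\sum_{\mathbf m:\ 0<M\le2D}N^M\|P_{\mathbf m}\|_*^2.\tag{4}$$

Say that the irreducible representation of $S_N$ with shape $\Lambda=(N-m,\lambda)$, where $\lambda$ is a partition of $m$, has *level* $m$. Its dimension is at most $\binom Nm\dim\lambda$. By Young's rule (Sagan, 2001), the permutation representation on $m$-tuples of distinct elements contains only levels up to $m$, and it contains $\Lambda$ with multiplicity $\dim\lambda$.

So $F$ involves only representations of $S_N^t$ of total level at most $2D$. By Plancherel and Cauchy–Schwarz, the left side of (4) is at most
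$$\operatorname{Var}_Q(F)\sum_\Lambda\dim\Lambda\cdot\|\mathbb E_P\Lambda(\pi_1,\dots,\pi_t)\|_F^2,$$
summed over the nontrivial ones.

By the dimension bound, the terms with levels $\mathbf m$ total at most $N^M$ times the squared Frobenius norm of $P_{\mathbf m}$ compressed to the isotypic components of those levels. These components do not occur on shorter tuples, so the compression annihilates negligible matrices. This proves (4).

By Lemma A.2(iii), $\|P_{\mathbf m}\|_*=0$ if $0<m_\ell<2j$ for some $\ell$. For the other $\mathbf m$ we will show
$$N^M\|P_{\mathbf m}\|_*^2\le M^{O(M)}(b/k_0)^{M/2}.\tag{5}$$

**Choosing a representative.** For a partition $\sigma$ of $[m]$, let $1_\sigma$ indicate that a tuple of labels is constant on each block. Define $1_\rho(J)$ in the same way, using buckets. Möbius inversion on the partition lattice and Lemma A.2(ii) give
$$\nu_z(\pi(I)=J)=N^{-m}\sum_{\sigma,\rho}c_{\sigma\rho}\,1_\sigma(z_I)\,1_\rho(J),\qquad\sum_{\sigma,\rho}|c_{\sigma\rho}|\le(10m^4)^m.\tag{6}$$
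The bound holds because there are at most $m^m$ partitions, and the absolute values of the Möbius function above any one of them sum to at most $m!$.

Terms in which $\sigma$ or $\rho$ has a singleton ignore a coordinate, so we drop them. In the remaining terms we replace $1_\sigma$ by
$$h_\sigma=\prod_{s\in[m]}(\mathrm{Id}-E_s)\,1_\sigma,$$
where $E_s$ averages the $s$-th label over $[k_0]$. Both operations change $P_{\mathbf m}$ by a negligible matrix.

Since $\rho$ has at most $m/2$ blocks,
$$\sum_J1_\rho(J)^2\le(N/b)^{m/2}b^m=(Nb)^{m/2}.\tag{7}$$

Call a position of a label tuple *lonely* if its label occurs nowhere else in the tuple. If there are $s$ lonely positions, then
$$|h_\sigma|\le2^mk_0^{-s/2}.\tag{8}$$
To see this, expand $h_\sigma$ into $2^m$ terms, each a product over the blocks. Take a block of size $a\ge2$. If at most one of its positions is left unaveraged, its factor is $k_0^{1-a}\le k_0^{-a/2}$. Otherwise its factor vanishes unless all its lonely positions are averaged, and each averaged position contributes $1/k_0$.

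**Averaging over the labeling.** Fix partitions $\sigma_\ell$ without singletons, and let
$$\Psi(I)=\mathbb E_z\prod_\ell h_{\sigma_\ell}(z_{I_\ell}).$$
This formula makes sense for any sequence $I$ of $M$ vertices. Suppose each $I_\ell$ has distinct entries, and let $v$ be the number of distinct vertices in all of $I$. We claim
$$|\Psi(I)|\le M^{O(M)}N^{-v/2}B^{M/4}.\tag{9}$$

Suppose a vertex $u$ occurs only once. Given the labels of the other vertices, of which $n_a$ equal $a$, we have $z_u=a$ with probability $(B-n_a)/(N-v+1)$. The product of the $h_{\sigma_\ell}$ sums to zero over the value of $z_u$. Hence
$$\Psi(I)=-\frac1{N-v+1}\sum_{u'}\Psi(I^{u\to u'}),$$
where $u'$ ranges over the other vertices of $I$, and $I^{u\to u'}$ has $u$ replaced by $u'$.

Repeat this step, always following a largest term, until no vertex occurs only once. If this takes $i$ steps, we reach a sequence $I'$ with $v'=v-i\le M/2$ distinct vertices and
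$$|\Psi(I)|\le(2M/N)^i\,|\Psi(I')|.$$

Now sum over the at most $M^M$ partitions of these $v'$ vertices by label. A partition with $s$ singletons has probability at most $(2/k_0)^{(v'-s)/2}$. At least $s-i$ of its singletons were never the target of a replacement. Each of those occurs at most once in every $I'_\ell$, so it occupies a lonely position. By (8),
$$|\Psi(I')|\le M^{O(M)}k_0^{-(v'-i)/2}.$$
Since $N^{-i}k_0^{-(v'-i)/2}=N^{-v/2}B^{(v'-i)/2}$, this proves (9).

**Summing up.** At most $M^MN^v$ sequences have $v$ distinct vertices, so (9) gives $\sum_I\Psi(I)^2\le M^{O(M)}B^{M/2}$. By (6), (7) and the triangle inequality,
$$N^M\|P_{\mathbf m}\|_*^2\le M^{O(M)}N^{-M}(Nb)^{M/2}B^{M/2},$$
which is (5).

Put $q=(2D)^{C'}\sqrt{b/k_0}$, where $C'$ is the universal constant in (5). If $C$ is large, then $tq^{2j}=o(1)$. The sum in (4) is then at most
$$\Big(1+\sum_{m\ge2j}q^m\Big)^t-1=o(1).\qquad∎$$

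### A.4 Putting everything together

*Proof of Theorem 1.3.* Under $Q_t$, draw a uniform set $W$ of size $N$ and output $\operatorname{View}(\pi_\ell)$ for independent uniform bijections $\pi_\ell$. Under $P_t$, choose $W$ from $z$ as in Section A.1 and output $\operatorname{View}(\pi_\ell)$ for independent $\pi_\ell\sim\nu_z$. If some community has fewer than $B$ vertices, output a sample of $Q_t$ instead.

Given $z$ and $W$, the adversary applies the coupling of Lemma A.2(i) to each view independently. By Markov's inequality, it changes $o(nt)$ edges with high probability. Lemma A.1(a) gives the corresponding statement for $Q_t$.

(a) Given $W$, the conditional expectation of $F$ given $\pi_1,\dots,\pi_t$ is the same function under both laws, and it has the form required by Lemma A.5. Conditional expectation does not increase variance. Apply the lemma and average over $W$. Mixing in a sample of $Q_t$ only shrinks the difference of the means.

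(b) Run the algorithm on the first $t$ graphs to obtain $\hat z$. Let $\tilde A$ be the adjacency matrix of the last graph, and put
$$T=\max_{y,y'}\ y^{\mathsf T}\big(\tilde A-\tfrac dn\mathbf 1\mathbf 1^{\mathsf T}\big)y',$$
where $y,y'$ range over sign vectors that are constant on the classes of $\hat z$. This is the $\infty\to1$ norm of a $k\times k$ matrix, so it can be approximated within a constant factor in polynomial time (Alon and Naor, 2006). Changing $o(n)$ edges changes $T$ by $o(n)$. We may therefore analyze $T$ with the last graph uncorrupted.

Under $Q_{t+1}$, that graph is a copy of $G(n,d/n)$ independent of $\hat z$. Bernstein's inequality and a union bound over the $4^k=e^{o(n)}$ pairs $y,y'$ give $T=o(n)$ with high probability.

Under $P_{t+1}$, with high probability we can permute the labels of $\hat z$ so that it equals $z$ on at least $\eta n$ vertices, for a constant $\eta>0$. Given $z$, the pair $(f_{t+1},G_{t+1})$ is independent of $\hat z$. Take $y=y'=f_{t+1}(\hat z)$. Then
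$$\langle x_{t+1},y\rangle=\sum_{a,a'}n_{aa'}f_{t+1}(a)f_{t+1}(a'),$$
where $n_{aa'}$ counts the vertices with $z_u=a$ and $\hat z_u=a'$. This has mean at least $\eta n$ and variance at most $2\sum n_{aa'}^2=O(n^2/k)$.

Given $f_{t+1}$, the quadratic form at $y$ has mean $d\theta\langle x_{t+1},y\rangle^2/n-O(1)$ and variance $O(n)$. So $T\ge(d\theta\eta^2-o(1))n$ with high probability. Thresholding the approximation to $T$ gives the test. ∎

## B Deferred proofs

*Proof of Proposition 1.4.* (a) Let $t=\lceil C\log k\rceil$ for a large constant $C$. For $z'\in[k]^n$ and maps $f'_\ell:[k]\to\{\pm1\}$, put $x'_\ell=f'_\ell(z')$. Choose $z'$ and the $f'_\ell$ to maximize
$$\sum_\ell\sum_{u<v}\big(1\{uv\in\tilde G_\ell\}-\tfrac dn\big)\,x'_{\ell u}x'_{\ell v}.$$

Without corruptions, and given the $x_\ell$, this sum has mean $\frac{d\theta}{2n}\sum_\ell(\langle x_\ell,x'_\ell\rangle^2-n)$. By Bernstein's inequality, it deviates from its mean by $\mu nt$ with probability at most $2e^{-\Omega(\mu^2nt)}$. When $C$ is large in terms of $\mu$, this allows a union bound over all $k^n2^{kt}$ candidates. The corruptions change each sum by at most another $\mu nt$.

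Comparing the maximizer with the truth gives
$$\sum_\ell\big(n^2-\langle x_\ell,x'_\ell\rangle^2\big)=O(\mu)\,n^2t.$$
After a choice of sign for each $x'_\ell$, the arrays $x$ and $x'$ therefore differ in $O(\mu)nt$ entries. So all but $O(\mu)n$ vertices are wrong in at most $t/8$ views.

By Hoeffding's inequality, with high probability any two communities receive different signs in more than $t/4$ views. Hence two such vertices with the same $z'$-label are in the same community. Fact 4.2 gives $R(z',z)\ge1-O(\mu)$.

(b) Given $z$, the pair $uv$ is an edge of each view independently, with probability $\frac dn(1+\theta)$ if $z_u=z_v$ and $\frac dn$ otherwise. Declare $u$ and $v$ to be in the same community if they are adjacent in more than $\frac{td}n(1+\theta/2)$ views. For $t\ge Cn\log n$ with $C$ large, Chernoff's bound and a union bound show that all pairs are classified correctly with high probability. ∎
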